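# A Short Proof of the Reduction Theorem for Convex Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhu and Chen showed that a differentiable convex program can be compressed without loss along any reduction coloring of its variables and constraints. We prove their theorem in full generality directly from the definitions of convexity and the derivative. Treating the objective as one more constraint leaves a single feasibility claim, which follows from one difference quotient. No auxiliary minimization problem, Lagrangian, or optimality theorem is needed. We also replace their five verifications for regression and kernel models by one gradient computation.

## 1. Introduction

Large optimization problems often contain variables and constraints that play the same role. Merging them produces a smaller instance, and the compression is lossless when optimal solutions can be transferred in both directions.

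Grohe et al. (2014) obtained such a compression for linear programs from equitable partitions, which color refinement computes efficiently. Mladenov et al. (2016) extended it to convex quadratic programs, using simultaneous diagonalization to show that averaging within colors does not increase the objective. In work on graph neural networks, Chen et al. (2024) derived this inequality from the optimality conditions of an auxiliary convex program, and Wu et al. (2024) applied color averaging to convex quadratic constraints. Related projections appear in semidefinite programming (Permenter & Parrilo, 2016) and in the study of sets invariant under nonlinear semigroups (Barthélemy, 1996).

Zhu & Chen (2026, Theorem 3.3) proved a reduction theorem for general differentiable convex programs and applied it to empirical risk minimization (ERM). Theirs is the only earlier proof of this theorem that we know. It minimizes the objective over points with prescribed color sums and solves that problem with Lagrange multipliers. It then repeats the argument for the constraints and transfers optimality in each direction by contradiction.

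In this work, we keep the averaging map of these papers and remove the auxiliary problem. We show that averaging and lifting preserve feasibility, and that this alone implies the theorem. Both devices we use are classical: bounding a convex function by a difference quotient, and viewing optimization as a family of feasibility problems (Boyd & Vandenberghe, 2004, Sections 3.1.3 and 4.2.5). The proof does not rely on any cited result.

Section 2 fixes notation. Section 3 states the theorem, outlines our proof, and compares it with the earlier one. Section 4 treats the machine learning models, and Section 5 concludes. Complete proofs appear in the appendices.

## 2. Preliminaries

### 2.1. Colorings, Averaging, and Lifting

A *coloring* $\mathcal Q$ of a finite index set is a partition of it into nonempty classes, called *colors*. A vector is *$\mathcal Q$-constant* if its entries agree within each color. A matrix is $\mathcal Q$-constant if each of its columns is.

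In the notation of Zhu & Chen (2026), the *averaging* and *lifting* maps are
$$
(\Pi_{\mathcal Q}^{\mathrm{Scaled}}x)_T=\frac1{|T|}\sum_{j\in T}x_j,
\qquad
(\Pi_{\mathcal Q}x')_j=x'_T\quad (j\in T\in\mathcal Q).
$$

### 2.2. Equitable Partitions

The following notion is needed only in Section 4. Let $\mathcal P$ and $\mathcal Q$ color the rows and columns of a matrix $A$. The pair $(\mathcal P,\mathcal Q)$ is *equitable* on $A$ if, within each block $S\times T$ with $S\in\mathcal P$ and $T\in\mathcal Q$, all row sums agree and all column sums agree.

Since $(A\Pi_{\mathcal Q}x')_i=\sum_T x'_T\sum_{j\in T}A_{ij}$, such a matrix sends $\mathcal Q$-constant vectors to $\mathcal P$-constant vectors. Likewise, $A^\top$ sends $\mathcal P$-constant vectors to $\mathcal Q$-constant vectors. This is a standard reading of equitability (compare Grohe et al., 2014, Theorem 4.1).

## 3. Dimension Reduction

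### 3.1. Reduction Theorem

Let $B=\{x\in\mathbb R^n: l\le x\le u\}$, where infinite bounds are allowed. The *original program* is
$$
\min\ F(x)\quad\text{subject to}\quad G_i(x)\le b_i\ \ (i=1,\dots,m),\quad x\in B,
$$
with $F$ and all $G_i$ convex and differentiable on $B$. The next two definitions are those of Zhu and Chen.

**Definition 3.1 (Reduction Coloring).** Let $\mathcal P$ color the constraints and $\mathcal Q$ the variables. The pair is a *reduction coloring* if, for every $\mathcal Q$-constant $\hat x\in B$:

- **(R1)** $\nabla F(\hat x)$ is $\mathcal Q$-constant;
- **(R2)** $\nabla\big(\sum_{i\in S}G_i\big)(\hat x)$ is $\mathcal Q$-constant for each $S\in\mathcal P$;
- **(R3)** $(G_1(\hat x),\dots,G_m(\hat x))$ is $\mathcal P$-constant;
- **(R4)** $b$ is $\mathcal P$-constant;
- **(R5)** $l$ and $u$ are $\mathcal Q$-constant.

**Definition 3.2 (Reduced Program).** Given a reduction coloring, let $b'_S$, $l'_T$, and $u'_T$ be the common values of $b$, $l$, and $u$ on the indicated colors. Put $F'(x')=F(\Pi_{\mathcal Q}x')$ and $G'_S(x')=G_i(\Pi_{\mathcal Q}x')$, where the choice of $i\in S$ is immaterial by (R3). The *reduced program* is
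$$
\min\ F'(x')\quad\text{subject to}\quad G'_S(x')\le b'_S\ \ (S\in\mathcal P),\quad l'\le x'\le u'.
$$

**Theorem 3.3 (Zhu & Chen, 2026).** *Let $(\mathcal P,\mathcal Q)$ be a reduction coloring. Then $\Pi_{\mathcal Q}^{\mathrm{Scaled}}$ maps every optimum of the original program to an optimum of the reduced program, and $\Pi_{\mathcal Q}$ maps every optimum of the reduced program to an optimum of the original program.*

The proof rests on two observations.

1. The bound $F(x)\le c$ can be added as a constraint with a color of its own. It therefore suffices to show that both maps preserve feasibility, and for lifting this holds by definition.
2. Let $\hat x$ be the lifted average of $x$. The mean of the constraint functions in one color has a $\mathcal Q$-constant gradient at $\hat x$, while $x-\hat x$ sums to zero on every color. This convex function thus has slope zero at $\hat x$ in the direction of $x$, so it is no larger at $\hat x$ than at $x$.

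Appendix A contains the complete argument.

### 3.2. Comparison with the Lagrangian Proof

The proof in Zhu & Chen (2026, Appendix A) has three steps, concerning the objective, the constraints, and optimality. Our argument simplifies each of them.

- The objective needs no step of its own, since (R1) is (R2) for a color with one element.
- One limit along a segment replaces the equality-constrained problem, its Lagrangian, and the theorem that stationarity is sufficient for convex programs. The numbers that served as multipliers now appear only as partial derivatives.
- A single symmetric observation transfers optimality in both directions.

**Remark 3.4.** The only analytic step left is the inequality between a convex function of one variable and its tangent line. That inequality is itself a special case of Theorem 3.3, so every proof of the theorem also proves it.

To see this, let $\varphi$ be convex and differentiable on $[-1,1]$. On $B=[-1,1]^2$, with no further constraints, take $F(x)=\varphi(s)-\varphi'(0)s$, where $s=(x_1-x_2)/2$. The gradient vanishes on the diagonal, so giving both variables the same color is a reduction coloring. The reduced objective is constant. By the theorem, $(0,0)$ minimizes $F$, which says that $\varphi(s)\ge\varphi(0)+\varphi'(0)s$ on $[-1,1]$.

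## 4. Applications in Machine Learning

Zhu and Chen verify Definition 3.1 separately for five ERM models. One statement covers all five.

Let $X\in\mathbb R^{n\times D}$ be a data matrix, let $Y\in\mathbb R^{n\times C}$ have rows $y_i$, and let $V=\operatorname{diag}(v)$ with sample weights $v\ge0$. Let $\psi:\mathbb R^C\to\mathbb R$ be convex and differentiable, and let $R\in\mathbb R^{D\times D}$ be symmetric positive semidefinite. Consider the unconstrained convex program
$$
\min_{W\in\mathbb R^{D\times C},\ \beta\in\mathbb R^C}\ F(W,\beta)=\sum_{i=1}^n v_i\big(\psi(z_i)-\langle y_i,z_i\rangle\big)+\operatorname{tr}(W^\top RW),
$$
where $z_i$ is row $i$ of $Z=XW+1_n\beta^\top$. In this section, $\mathcal P$ colors the samples and $\mathcal Q$ colors the features.

**Theorem 4.1.** *Suppose that:*

- *$(\mathcal P,\mathcal Q)$ is equitable on $X$, and $(\mathcal Q,\mathcal Q)$ is equitable on $R$;*
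- *$X^\top VY$ is $\mathcal Q$-constant;*
- *$v$ is $\mathcal P$-constant.*

*Then the colors $\{W_{jk}:j\in T\}$, for $T\in\mathcal Q$ and $1\le k\le C$, together with a separate color for each $\beta_k$, form a reduction coloring.*

We prove this in Appendix B. The choices below give the five objectives of Zhu & Chen (2026), up to a positive factor and an additive constant. In each case, their hypotheses supply the three conditions above.

| Model | Their theorem | $\psi(z)$ | Other choices |
|---|---|---|---|
| Least squares | 4.1 | $z^2/2$ | $R=0$, $v=1_n$ |
| Binary logistic | 4.3 | $\log(1+e^z)$ | $R=0$ |
| Multiclass logistic | 4.4 | $\log\sum_k e^{z_k}$ | $R=0$, one-hot $y_i$ |
| Kernel ridge | 4.5 | $z^2/2$ | $X=K$, $\mathcal P=\mathcal Q$, $R=\lambda K/2$ |
| Kernel logistic | 4.6 | $\log(1+e^z)$ | $X=K$, $\mathcal P=\mathcal Q$, $R=\lambda K$ |

Here $K$ is the kernel matrix, $\lambda\ge0$ is the regularization parameter, and $C=1$ except in the multiclass model.

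## 5. Conclusion

We derived the reduction theorem from a single feasibility claim, and its five ERM instances from a single gradient formula. The theorem is due to Zhu and Chen, and averaging within colors goes back to the earlier work cited above. Their proof was already short. Our contribution is to remove its auxiliary problem and multiplier theory and to merge its separate cases.

## References

Barthélemy, L. Invariance d'un convexe fermé par un semi-groupe associé à une forme non-linéaire. *Abstract and Applied Analysis*, 1(3):237–262, 1996.

Boyd, S. and Vandenberghe, L. *Convex Optimization*. Cambridge University Press, 2004.

Chen, Z., Chen, X., Liu, J., Wang, X., and Yin, W. Expressive power of graph neural networks for (mixed-integer) quadratic programs. arXiv:2406.05938, 2024.

Grohe, M., Kersting, K., Mladenov, M., and Selman, E. Dimension reduction via colour refinement. In *European Symposium on Algorithms*, 2014. Theorem numbering follows arXiv:1307.5697.

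Mladenov, M., Kleinhans, L., and Kersting, K. Lifted convex quadratic programming. arXiv:1606.04486, 2016.

Permenter, F. and Parrilo, P. A. Dimension reduction for semidefinite programs via Jordan algebras. arXiv:1608.02090, 2016.

Wu, C., Chen, Q., Wang, A., Ding, T., Sun, R., Yang, W., and Shi, Q. On representing convex quadratically constrained quadratic programs via graph neural networks. arXiv:2411.13805, 2024.

Zhu, B. and Chen, Z. Exact instance compression for convex empirical risk minimization via color refinement. arXiv:2602.00437, 2026.

## Appendix A. Proof of Reduction Theorem

*Proof of Theorem 3.3.* For $c\in\mathbb R$, add the constraint $G_0(x):=F(x)\le c=:b_0$ with its own color $\{0\}$. By (R1), we still have a reduction coloring. Let $L_c$ and $L'_c$ be the feasible sets of this enlarged program and of its reduction. They are the sublevel sets of the two given programs, that is, their feasible points of objective value at most $c$. By Definition 3.2, lifting maps $L'_c$ into $L_c$.

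Conversely, let $x\in L_c$, $x'=\Pi_{\mathcal Q}^{\mathrm{Scaled}}x$, and $\hat x=\Pi_{\mathcal Q}x'$. By (R5), $l'\le x'\le u'$, so $\hat x\in B$. Fix a constraint color $S$ and put $H=\frac1{|S|}\sum_{i\in S}G_i$. By (R2), $\nabla H(\hat x)$ takes a single value $h_T$ on each $T\in\mathcal Q$. Convexity gives $H(\hat x+t(x-\hat x))\le(1-t)H(\hat x)+tH(x)$ for $0<t\le1$, so
$$
H(x)-H(\hat x)\ \ge\ \lim_{t\downarrow0}\frac{H(\hat x+t(x-\hat x))-H(\hat x)}{t}
\ =\ \sum_{T\in\mathcal Q}h_T\sum_{j\in T}(x_j-x'_T)\ =\ 0.
$$
With (R3) and (R4), this yields $G'_S(x')=H(\hat x)\le H(x)\le b'_S$. Hence averaging maps $L_c$ into $L'_c$.

In particular, $L_c$ and $L'_c$ are nonempty for the same values of $c$. An optimum is exactly a feasible point that lies in every nonempty sublevel set of its program, so both maps send optima to optima. $\square$

**Remark A.1.** The optimal value of the original program is $\inf\{c:L_c\neq\emptyset\}$, and likewise for the reduced program. The two values therefore agree even when the programs are infeasible, are unbounded, or do not attain their infimum.

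## Appendix B. Proof for Section 4

*Proof of Theorem 4.1.* There are no constraints or finite bounds, and each $\beta_k$ has its own color. It remains to show that $\nabla_WF$ is $\mathcal Q$-constant whenever $W$ is. Let $\Psi$ be the matrix with rows $\nabla\psi(z_i)$, so that
$$
\nabla_WF=X^\top V\Psi-X^\top VY+2RW.
$$
Let $W$ be $\mathcal Q$-constant. By Section 2.2, $Z=XW+1_n\beta^\top$ is $\mathcal P$-constant. Hence so is $\Psi$, and so is $V\Psi$ because $v$ is $\mathcal P$-constant. By Section 2.2 again, $X^\top V\Psi$ and $RW$ are $\mathcal Q$-constant. The remaining term $X^\top VY$ is $\mathcal Q$-constant by hypothesis. $\square$
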